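# Nonconvex Lagrange Problems with Distributed and Boundary Controls: Existence Along Curves of Linear Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existence theorems are proved for Lagrange problems, in Cesari's operator setting, when no convexity is required in $d$ of the control variables. These variables range in closed, possibly unbounded sets independent of the state, and a term linear in them, with a coefficient called the price, is added to the cost. Closure and compactness conditions of the usual kind are assumed, together with a stability property (V), which is verified for a class of uniquely solvable state equations. It is shown that the space of prices contains a polynomial curve of degree at most $d$, every translate of which contains at most countably many prices without an optimal solution. In particular, such prices form a Haar null set. Without (V) they form a $\sigma$-porous set, which need not be Haar null.

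**Key Words.** Existence theorems, Lagrange problems, distributed and boundary controls, nonconvex problems, linear perturbations, prevalence.

## 1. Introduction

This paper concerns the existence of usual, that is, nonrelaxed, optimal solutions in problems with distributed and boundary controls. Cesari's theorem (Ref. 1, Theorem 8.2) provides them for general closed operators under a seminormality property $(Q_\rho)$, which includes convexity in all weakly convergent components. Other work bears on this hypothesis in three ways.

First, seminormality can be reduced to closedness and convexity (Ioffe, Ref. 2; Balder, Ref. 3). Convexity itself cannot simply be deleted, since minimizing controls may chatter.

Secondly, chattering can sometimes be excluded by the maximum principle. This requires regular data and information on the adjoint states (Lou, Ref. 4; Coron, Deng, and Zhang, Ref. 5).

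Finally, existence can be restored by perturbing the cost. In various settings the successful perturbations are dense (Bidaut, Ref. 6; Stegall, Ref. 7), are residual (Zaslavski, Ref. 8; Domínguez Corella and Wachsmuth, Ref. 9), or have a $\sigma$-porous complement (Deville and Revalski, Ref. 10). None of these properties gives existence almost everywhere: in Hilbert space a $\sigma$-porous set may have a Haar null complement (Refs. 11–12).

We prove a stronger kind of statement. In Cesari's problem we single out $d$ control variables $w$, with state-independent constraints, and require no convexity in them. Under closure and compactness conditions and property (V) of Section 4, we find continuous functions $b_1,\dots,b_d$ such that, for **every** bounded measurable $p_0$, the cost

$$I+\int\big(p_0+\lambda b_1+\dots+\lambda^db_d\big)\cdot w\,dt$$

has an absolute minimum for **all but countably many** real $\lambda$. For $d=1$ the perturbation is affine in $\lambda$. Neither differentiability nor a Lipschitz condition is imposed on the data. When no variable is singled out, we recover Theorem 8.2 of Ref. 1 under its main hypotheses.

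That a rough linear functional selects extreme points was shown for differential inclusions by Bressan (Ref. 13) and by Bressan and Staicu (Ref. 14), and a similar mechanism operates here. Our tools are an approximate minimum principle with finitely many Hamiltonians and a dimension count for their corners. We know of no earlier result like Theorem 6.2, the main theorem. Theorem 6.1, which does not need (V), adapts known arguments. Examples show that (V) cannot be omitted from Theorem 6.2, and that infinitely many exceptions can occur, the unperturbed problem among them.

## 2. Lagrange Problems with Priced Controls

As in Ref. 1, $G\subset E^\nu$ has finite Lebesgue measure, and $\Gamma$, usually a part of $\partial G$, is a metric space with a finite complete measure for which Borel sets are measurable. Each of them carries a cost integral and a state equation.

To write these only once, let $T$ be the disjoint union of $G$ and $\Gamma$, the two parts being placed at positive distance. We denote its measure by $dt$ or $|\cdot|$. After adding zero components, all vectors have the same dimensions on both parts. Thus our $L,M,f_0,f,u$ stand on $\Gamma$ for the $J,K,g_0,g,v$ of Ref. 1.

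Let $S$ be a subset of a topological space $X$. Let $L=(L',L'')$ and $M$ be operators on $S$, not necessarily linear. The values of $L'$ are integrable vector functions on $T$, and those of $L''$ and $M$ are measurable vector functions.

Let $Z\subset T$ be measurable, separable, and possibly empty. We assume that the measure on $Z$ is nonatomic and is the completion of a Borel measure. Then $L_1(Z)$ is separable and the bounded Lipschitz functions are dense in it. Let $W(t)\subset E^d$, $d\ge1$, be closed sets depending measurably on $t$, with $W(t)=\{0\}$ off $Z$.

The space $P$ of *prices* is any closed subspace of $(L_\infty(Z))^d$ containing the bounded Lipschitz functions. It may be the whole space, or the space of bounded continuous functions. Its norm is $\|p\|=\operatorname{ess\,sup}|p(t)|$.

For $p\in P$ we seek the minimum of

$$I_p[x,u,w]=\int_T f_0(t,Mx(t),u(t),w(t))\,dt+\int_Z p(t)\cdot w(t)\,dt,\tag{1}$$

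subject, almost everywhere in $T$, to

$$Lx(t)=f(t,Mx(t),u(t),w(t)),\tag{2}$$

$$Mx(t)\in A(t),\qquad u(t)\in U(t,Mx(t),w(t)),\qquad w(t)\in W(t).\tag{3}$$

We write $I=I_0$, and $f=(f',f'')$ in accordance with $L$. The set of points $(t,y,u,w)$ allowed by (3), and the functions $f_0,f$ on it, are assumed product measurable, with the Borel sets in the Euclidean variables.

A triple $(x,u,w)$ is *admissible* if $x\in S$, $u$ is measurable, (2)–(3) hold, and $w$ and $f_0(\cdot,Mx,u,w)$ are integrable. We minimize over a nonempty class $\Omega$ of admissible triples.

## 3. Topological View: Closure and Compactness

For $y\in A(t)$ and $w\in W(t)$, put

$$\tilde Q(t,y,w)=\{(z^0,z)\mid z^0\ge f_0(t,y,u,w),\ z=f(t,y,u,w),\ u\in U(t,y,w)\},$$

where $z=(z',z'')$. For $c>0$, let $\Omega_c$ consist of the triples of $\Omega$ with $I\le c(1+\|w\|_1)$. The following four conditions are our *standing hypotheses*.

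**(K\*)** For almost every $t$, the set $\{(y,w,z^0,z)\mid (z^0,z)\in\tilde Q(t,y,w)\}$ is closed, and its sections at fixed $(y,w,z'')$ are convex.

**(β)** $f_0\ge-\psi(t)-\gamma(|f'|+|w|)$ for some $\psi\in L_1(T)$ and $\gamma\ge0$.

**(O)** For every $c$, the controls $w$ occurring in $\Omega_c$ are bounded in $L_1$ and equiabsolutely integrable. Every sequence in $\Omega_c$ has a subsequence such that

$$x_k\to x\in S,\qquad L'x_k\to L'x\ \text{weakly in }L_1,\qquad (L''x_k,Mx_k)\to(L''x,Mx)\ \text{in measure}.\tag{4}$$

**(Cl)** Suppose that a sequence in some $\Omega_c$ satisfies (4), that $w_k\to w$ in $L_1$, and that an admissible triple $(x,u,w)$ has cost $I$ at most $\liminf I[x_k,u_k,w_k]$. Then $\Omega$ contains a triple with the same $w$ which satisfies the same bound.

The class of all admissible triples satisfies (Cl). Condition (K\*) involves no convexity in $w$. If $u$ is absent, the nonempty sections are half-lines, and no convexity is assumed at all.

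Let $i(p)=\inf_\Omega I_p$, and fix one triple of $\Omega$. For $\|p\|\le N$, every triple whose cost $I_p$ exceeds that of the fixed triple by at most $1$ lies in a class $\Omega_{c(N)}$ independent of $p$. On this class $\|L'x\|_1$ and $\|w\|_1$ are bounded by (O), so $i(p)$ is finite by (β).

Let $\mathcal W_N$ be the set of controls $w$ occurring in $\Omega_{c(N)}$. Let $R_N\ge1$ bound their $L_1$ norms, and put

$$\omega_N(s)=\sup\Big\{\int_E|w|\,dt\ \Big|\ w\in\mathcal W_N,\ |E|\le s\Big\}.$$

Then $\omega_N(s)\to0$ as $s\to0$.

For $0<\eta\le1$, let $\mathcal W(p,\eta)$ be the set of controls $w$ of those triples of $\Omega$ with $I_p\le i(p)+\eta$. It lies in $\mathcal W_N$ when $\|p\|\le N$. In the spirit of Furi and Vignoli (Ref. 15), let $\alpha(p)$ be the infimum of all $\theta>0$ such that some $\mathcal W(p,\eta)$ is covered by finitely many closed $L_1$ balls of radius $\theta$. The set of *exceptional prices* is

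$$\mathcal E=\{p\in P\mid\alpha(p)>0\}.$$

We shall use the measurable projection and selection theorems and Lyapunov's convexity theorem (Ref. 16), as well as the following result (Refs. 2–3).

*Let $\Phi(t,\xi,z)\in(-\infty,+\infty]$ be product measurable, lower semicontinuous in $(\xi,z)$, and convex in $z$. Let $\xi_k\to\xi$ in measure and $z_k\to z$ weakly in $L_1$, and let the negative parts of $\Phi(\cdot,\xi_k,z_k)$ be uniformly integrable. Then $\int\Phi(t,\xi,z)\,dt\le\liminf\int\Phi(t,\xi_k,z_k)\,dt$.*

**Lemma 3.1.** Under the standing hypotheses, $\mathcal E$ is an $F_\sigma$ set, and $I_p$ has an absolute minimum in $\Omega$ for every $p\notin\mathcal E$.

**Proof.** If $\|p\|,\|q\|\le N$, then $|i(p)-i(q)|\le R_N\|p-q\|$. Hence $\mathcal W(q,\eta/2)\subset\mathcal W(p,\eta)$ when $4R_N\|p-q\|\le\eta$. Thus $\alpha$ is upper semicontinuous, and $\mathcal E=\bigcup_n\{\alpha\ge1/n\}$ is an $F_\sigma$ set.

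Let $\alpha(p)=0$ and take a minimizing sequence. Its controls $w_k$ are totally bounded in $L_1$, so we may assume (4) and $w_k\to w$ in $L_1$.

By (K\*) and (β), the closed set in (K\*) is the epigraph of a function $\Phi(t,y,w,z)$ that is lower semicontinuous, convex in $z'$, and at least $-\psi-\gamma(|z'|+|w|)$. The points $t$ at which this set meets a given open set form the projection of a product measurable set. Hence the epigraph depends measurably on $t$, and $\Phi$ is product measurable. The theorem just quoted, with $\xi=(y,w,z'')$, gives

$$\int_T\Phi(t,Mx,w,Lx)\,dt\le\liminf I[x_k,u_k,w_k]=i(p)-\int_Zp\cdot w\,dt.$$

The integrand on the left is therefore integrable, and $(\Phi,Lx)\in\tilde Q(t,Mx,w)$ almost everywhere. Measurable selection yields $u$ satisfying (2)–(3) with $f_0(t,Mx,u,w)=\Phi(t,Mx,w,Lx)$. By (Cl), $\Omega$ contains a triple with $I_p\le i(p)$. ∎

## 4. Analytic View: Property (V)

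For an integer $j\ge1$, put $W_j(t)=\{a\in W(t)\mid |a|\le j\}$. A measurable $w'$ is a *$j$-variation* of $w$ if $w'(t)=w(t)$ where $|w(t)|>j$, and $w'(t)\in W_j(t)$ elsewhere.

**(V)** Let $c,j$ be arbitrary, let $(x_k,u_k,w_k)\in\Omega_c$, and let $w_k'$ be $j$-variations of $w_k$ such that

$$\phi(w_k')-\phi(w_k)\to0\quad\text{weakly in }L_1(Z)\text{ for every continuous }\phi\text{ on }E^d.\tag{5}$$

Then, along a subsequence, there are $(x_k^*,u_k^*,w_k^*)\in\Omega$ with

$$\|w_k^*-w_k'\|_1\to0,\qquad\limsup\big(I[x_k^*,u_k^*,w_k^*]-I[x_k,u_k,w_k]\big)\le0.$$

In words, bounded values of $w$ may be rearranged on a fine scale at small cost, up to a small correction. The property holds trivially if $Z$ is empty.

In the following criterion, (a) is solvability of the state equation and (c) is uniqueness for its relaxed form. Condition (b) is the kind of continuity supplied by properties (F), (G), (H) of Ref. 1.

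**Lemma 4.1.** Let $\Omega$ be the class of all admissible triples, and assume (O). Suppose that $L=L'$, that $A(t)$ is the whole space, and that $U$ depends on $t$ only. Suppose that

$$F=(f_0,f)=F_1(t,y,u)+F_2(t,y,w),$$

where $F_2$ is product measurable and continuous in $w\in E^d$, and $\max_{|a|\le j}|F_2(\cdot,Mx,a)|$ is integrable for all $j$ and all $x\in S$. Assume further:

(a) For all $c,j$ there is $c'$ such that, if $(x,u,w)\in\Omega_c$ and $w'$ is a $j$-variation of $w$, then $(x',u,w')\in\Omega_{c'}$ for some $x'$.

(b) For every sequence in some $\Omega_c$ satisfying (4), $F(\cdot,Mx_k,u_k,w_k)-F(\cdot,Mx,u_k,w_k)\to0$ in $L_1$.

(c) If $(u_k,w_k)$ are the controls of a sequence in some $\Omega_c$, then all $x\in S$ with $f(\cdot,Mx,u_k,w_k)\to Lx$ weakly in $L_1$ have the same $Mx$.

Then (V) holds.

**Proof.** Take sequences as in (V), and $x_k'$ as in (a). Passing to a subsequence, we have (4) for $x_k$ and for $x_k'$, with limits $x$ and $x'$.

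The map $t\mapsto F_2(t,Mx'(t),\cdot)$ is Bochner integrable, with values in the continuous functions on $\{|a|\le j\}$. Approximating it by simple functions and using (5), we obtain

$$F(\cdot,Mx',u_k,w_k')-F(\cdot,Mx',u_k,w_k)\to0\quad\text{weakly in }L_1.\tag{6}$$

By (b) and (6), $f(\cdot,Mx,u_k,w_k)\to Lx$ and $f(\cdot,Mx',u_k,w_k)\to Lx'$ weakly. Hence $Mx=Mx'$ by (c). The first components of (b) and (6) now give $I[x_k',u_k,w_k']-I[x_k,u_k,w_k]\to0$. ∎

The next lemma takes the place of the maximum principle. What matters is that one finite family of Hamiltonians serves for all prices in a ball.

**Lemma 4.2.** Assume the standing hypotheses and (V). Given $j$ and $0<\eta\le1$, there is a finite family $\Pi$ of bounded Carathéodory functions on $Z\times\{|a|\le j\}$ with the following property. Put

$$H_\pi(t,q)=\min\{\pi(t,a)+q\cdot a\mid a\in W_j(t)\},$$

and $H_\pi(t,q)=0$ if $W_j(t)$ is empty. If $\|p\|\le j$ and $w\in\mathcal W(p,\eta)$, then for some $\pi\in\Pi$

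$$\int_{Z\cap\{|w|\le j\}}\big[\pi(t,w(t))+p(t)\cdot w(t)-H_\pi(t,p(t))\big]\,dt\le4\eta.\tag{7}$$

**Proof.** Choose a countable set of bounded functions dense in $L_1(Z)$. Let $\phi_1(t,a),\phi_2(t,a),\dots$ enumerate their products with the monomials in $a$. For a $j$-variation $w'$ of $w$, let $\xi_n(w')\in E^n$ have components

$$\int_Z[\phi_l(t,w')-\phi_l(t,w)]\,dt,\qquad l=1,\dots,n.$$

The integrands vanish where $|w|>j$. Hence $|\xi_n|\le C_n$, with $C_n>0$ independent of $w,w'$.

There is an $n$ with the following property: if $(x,u,w)\in\Omega_{c(j)}$ and $|\xi_n(w')|<1/n$, then $\Omega$ contains a triple with

$$\|w^*-w'\|_1\le\eta/j,\qquad I[x^*,u^*,w^*]\le I[x,u,w]+\eta.$$

Otherwise, counterexamples for $n=1,2,\dots$ would satisfy (5), by density and Weierstrass's theorem, and would contradict (V). Fix this $n$.

Now let $\|p\|\le j$ and $w\in\mathcal W(p,\eta)$, and put $s(w')=\int p\cdot(w'-w)\,dt$. If $|\xi_n(w')|<1/n$, then

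$$i(p)\le I_p[x^*,u^*,w^*]\le i(p)+3\eta+s(w').$$

Thus the set of all pairs $(\xi_n(w'),s(w'))$ misses the open convex set $\{|\xi|<1/n,\ s<-3\eta\}$. This set of pairs contains the origin. It is convex by Lyapunov's theorem, because two $j$-variations can be spliced along any measurable set.

By separation there is $(\kappa,\kappa_0)\ne0$, with $\kappa_0\ge0$, such that

$$\kappa\cdot\xi_n(w')+\kappa_0s(w')\ge|\kappa|/n-3\eta\kappa_0$$

for all $j$-variations $w'$. Taking $w'=w$ gives $|\kappa|\le3\eta n\kappa_0$. So $\kappa_0>0$, and we normalize $\kappa_0=1$.

Replace $\kappa$ by a nearest point $\bar\kappa$ of a fixed finite $(\eta/C_n)$-net of the ball $|\kappa|\le3\eta n$. Then $\bar\kappa\cdot\xi_n(w')+s(w')\ge-4\eta$ for all $w'$. Let $\Pi$ consist of the functions $\pi=\sum_{l\le n}\bar\kappa_l\phi_l$, with $\bar\kappa$ in the net. Where $|w(t)|\le j$, take for $w'(t)$ a measurable minimizer in the definition of $H_\pi(t,p(t))$. This gives (7). ∎

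## 5. Geometric View: Corners of Concave Functions

Let $\mathcal H_j$ be the class of concave functions on $E^d$ with Lipschitz constant at most $j$. It contains the functions $H_\pi(t,\cdot)$ above. With $e_1,\dots,e_d$ the unit coordinate vectors and $0<h\le1$, we detect the corners of $H\in\mathcal H_j$ by

$$D_hH(q)=\frac1h\sum_{k=1}^d\big[2H(q)-H(q+he_k)-H(q-he_k)\big].$$

Each summand is nonnegative, $D_hH\le2dj$, and $D_hH$ has Lipschitz constant at most $4dj/h$. Along a line parallel to $e_k$, the integral of the $k$th bracket telescopes and is at most $2jh^2$. Therefore

$$\int_{[-R,R]^d}D_hH\,dq\le2djh(2R)^{d-1}.\tag{8}$$

For $b=(b_1,\dots,b_d)$ in $(E^d)^d$ or in $P^d$, with the maximum of the $d$ norms, write

$$b[\lambda]=\lambda b_1+\dots+\lambda^db_d.$$

From now on $j\ge d$. Let $\Lambda_j$ be the set of $(\lambda_0,\dots,\lambda_d)\in[-j,j]^{d+1}$ whose entries differ pairwise by at least $1/j$. For such a point and for $H^0,\dots,H^d\in\mathcal H_j$, define

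$$\Theta(b)=\max_{|a|\le j}\ \min_{0\le n\le d}D_hH^n(a+b[\lambda_n]),\qquad b\in(E^d)^d.\tag{9}$$

Thus $\Theta(b)$ is large when some translate of the curve meets a corner at each of the $d+1$ parameter values. This imposes $d+1$ conditions, while a translation has only $d$ degrees of freedom. The next lemma makes the count precise.

**Lemma 5.1.** For fixed $j$, $\int_{|b|\le j}\Theta(b)\,db\to0$ as $h\to0$, uniformly in $H^0,\dots,H^d\in\mathcal H_j$ and $(\lambda_0,\dots,\lambda_d)\in\Lambda_j$.

**Proof.** Constants $C$ depend on $j,d$ only. For $0<\tau\le1$, let $Y$ be the set of $(a,b)$ with $|a|\le j+1$, $|b|\le j$, and $D_hH^n(a+b[\lambda_n])>\tau/2$ for all $n$.

The determinant of the linear map $(a,b)\mapsto(a+b[\lambda_n])_{n=0}^d$ is the $d$th power of a Vandermonde determinant, so it is at least $1/C$ in absolute value. The image of $Y$ lies in a product of $d+1$ sets, each of measure at most $Ch/\tau$ by (8). Hence $Y$ has measure at most $C(h/\tau)^{d+1}$.

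If $|b|\le j$ and $\Theta(b)>\tau$, the section of $Y$ at $b$ contains an open ball of radius $\tau h/(8dj)$. By Fubini's theorem, the set of these $b$ has measure at most $Ch\tau^{-2d-1}$. Since $\Theta\le2dj$, the integral is at most $C\tau+Ch\tau^{-2d-1}$. Let $h\to0$ and then $\tau\to0$. ∎

We fix $h_j\in(0,1]$, depending on $j,d$ only, so small that for $h=h_j$ every function (9) has mean value at most $j^{-3}$ over each ball of radius $1/j$ contained in $\{|b|\le j\}$. If $H(t,q)$ is measurable in $t$ and $H(t,\cdot)\in\mathcal H_j$, we put

$$E_j(H,p)=\{t\in Z\mid D_{h_j}H(t,p(t))>1/j\}.$$

**Lemma 5.2.** For each $j$, let $\mathcal F_j$ be a finite family of such functions $H$. There is a dense $G_\delta$ set $\mathcal B\subset P^d$ such that every $b\in\mathcal B$ has the following property for infinitely many $j$:

$$\Big|\bigcap_{n=0}^dE_j(H^n,p_0+b[\lambda_n])\Big|\le\frac1j\tag{10}$$

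whenever $\|p_0\|\le j$, $H^0,\dots,H^d\in\mathcal F_j$, and $(\lambda_0,\dots,\lambda_d)\in\Lambda_j$.

**Proof.** For $\iota\in\mathcal F_j^{d+1}\times\Lambda_j$, let $\Theta_\iota(t,\cdot)$ be the function (9) formed at $t$ with $h=h_j$. It is measurable in $t$. For fixed $j$, it is Lipschitz in $b$ uniformly in $\iota,t$, and it is uniformly Lipschitz in $(\lambda_0,\dots,\lambda_d)$ as long as $|b|\le j$. Hence

$$\Psi_j(b)=\sup_\iota\int_Z\Theta_\iota(t,b(t))\,dt$$

is continuous in the $L_1$ norm of $b$.

On the intersection in (10) we have $\Theta_\iota(t,b(t))>1/j$ almost everywhere, as is seen by taking $a=p_0(t)$. So $\Psi_j(b)<j^{-2}$ implies (10). By Baire's theorem it suffices to show that each of the open sets $O_m=\bigcup_{j\ge m}\{\Psi_j<j^{-2}\}$ is dense in $P^d$.

Let $b\in P^d$, and take any $j>\max(m,d,\|b\|+1,|Z|+2)$. By Lipschitz continuity in the $\lambda_n$, there is a finite set $J$ of indices such that, for functions bounded by $j$, the supremum defining $\Psi_j$ exceeds the maximum over $J$ by at most $j^{-3}$.

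For almost every $t$, the mean of $\Theta_\iota(t,b(t)+\beta)$ over $|\beta|\le1/j$ is at most $j^{-3}$. Approximating this mean by a Riemann sum, we find finitely many points $\beta_r$ in that ball and weights $\rho_r\ge0$ of sum $1$ such that

$$\sum_r\rho_r\int_Z\Theta_\iota(t,b(t)+\beta_r)\,dt\le(|Z|+1)j^{-3},\qquad\iota\in J.$$

By Lyapunov's theorem, $Z$ has a measurable partition into sets $Z_r$ with

$$\int_{Z_r}\Theta_\iota(t,b+\beta_r)\,dt=\rho_r\int_Z\Theta_\iota(t,b+\beta_r)\,dt$$

for all $r$ and all $\iota\in J$. Put $\beta(t)=\beta_r$ on $Z_r$. Then

$$\Psi_j(b+\beta)\le(|Z|+2)j^{-3}<j^{-2}.$$

The strict inequality persists when $\beta$ is replaced by a Lipschitz function, with values in the same ball, that is close enough to it in $L_1$. We obtain a point of $O_m$ within $1/j$ of $b$, and $j$ is arbitrarily large. ∎

## 6. Existence Theorems

We call $E\subset P$ *porous* if there is $\rho>0$ such that, for all $p\in E$ and $0<\epsilon\le1$, some ball of radius $\rho\epsilon$ with center within $\epsilon$ of $p$ misses $E$. A countable union of porous sets is *$\sigma$-porous*, and is of the first category.

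A set is *Haar null* if it lies in a Borel set all of whose translates are null for one compactly supported probability measure on $P$. Its complement is then called *prevalent* (Ref. 17).

**Theorem 6.1.** *An Existence Theorem for Arbitrary Closed Classes.* Under the standing hypotheses (K\*), (β), (O), (Cl), the set $\mathcal E$ is $\sigma$-porous, and $I_p$ has an absolute minimum in $\Omega$ for every $p\notin\mathcal E$.

**Theorem 6.2.** *An Existence Theorem with Countably Many Exceptions.* Assume the standing hypotheses and property (V). There is a dense $G_\delta$ set $\mathcal B\subset P^d$ such that, for every $(b_1,\dots,b_d)\in\mathcal B$ and every $p_0\in P$:

(i) For all but countably many real $\lambda$, the price

$$p=p_0+\lambda b_1+\dots+\lambda^db_d$$

lies outside $\mathcal E$, so that $I_p$ has an absolute minimum in $\Omega$.

(ii) The same holds for $p=p_0+s_1b_1+\dots+s_db_d$, for Lebesgue almost every $s\in E^d$.

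In particular, $\mathcal E$ is Haar null.

**Proof of Theorem 6.1.** By Lemma 3.1, only porosity remains to be proved. The argument is modeled on that of Preiss and Zajíček (Ref. 11).

Fix $N$ and $\theta>0$, and let $\phi(a)=(1+|a|^2)^{1/2}$. There is $\delta\in(0,1]$ such that, for $w,w'\in\mathcal W_N$,

$$\int_Z[\phi(w')-\phi(w)-\nabla\phi(w)\cdot(w'-w)]\,dt\le6\delta\quad\text{implies}\quad\|w'-w\|_1\le\theta.\tag{11}$$

Indeed, the bracket is nonnegative and has a positive minimum on compact sets off the diagonal, while large values of $w,w'$ are controlled by $\omega_N$. Put

$$\ell(p)=\lim_{\eta\to0}\ \sup_{w\in\mathcal W(p,\eta)}\int_Z\phi(w)\,dt.$$

It suffices to prove, for each integer $l$, the porosity of

$$\mathcal E_l=\{p\mid\|p\|\le N,\ \alpha(p)>\theta,\ l\delta\le\ell(p)<(l+1)\delta\}.$$

Let $p\in\mathcal E_l$ and $0<\epsilon\le1$. Choose $w\in\mathcal W(p,\epsilon\delta)$ with $\int\phi(w)>(l-1)\delta$. By Lipschitz approximation and equiabsolute integrability, there is $g\in P$ with $\|g\|\le1$ such that

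$$\int|g-\nabla\phi(w)|\,|w'-w|\,dt\le\delta\qquad\text{for all }w'\in\mathcal W_N.$$

Suppose that some $q\in\mathcal E_l$ satisfies $\|q-p+\epsilon g\|\le\epsilon\delta/(2R_N)$. For small $\eta\le\epsilon\delta$, every $w'\in\mathcal W(q,\eta)$ has $\int\phi(w')<(l+1)\delta$. Comparing the two nearly optimal triples gives $\int(q-p)\cdot(w'-w)\le2\epsilon\delta$. It follows that

$$-\int g\cdot(w'-w)\le3\delta,\qquad-\int\nabla\phi(w)\cdot(w'-w)\le4\delta.$$

By (11), $\mathcal W(q,\eta)$ lies in the ball of radius $\theta$ about $w$. This contradicts $\alpha(q)>\theta$, so $\mathcal E_l$ is porous. ∎

**Proof of Theorem 6.2.** For each $j$, apply Lemma 4.2 with $\eta_j=h_j/j$, and let $\mathcal F_j$ be the resulting family of functions $H_\pi$. This is not circular, because $h_j$ depends on $j,d$ only. Let $\mathcal B$ be the set given by Lemma 5.2.

We first show that an exceptional price meets corners on a set whose measure is bounded below. Let $\|p\|\le N\le j$ and $h=h_j$. For $H\in\mathcal F_j$, define $v_H$ by

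$$v_H^k(t)=h^{-1}[H(t,p(t)+he_k)-H(t,p(t))]\quad\text{on }Z\setminus E_j(H,p),$$

and $v_H=0$ elsewhere. Then $|v_H^k|\le j$.

Given $w\in\mathcal W(p,\eta_j)$, take $H=H_\pi$ as in (7), and let $\zeta(t)\ge0$ be the integrand there. Where $|w(t)|\le j$, the definition of $H$ gives

$$H(t,p\pm he_k)\le H(t,p)+\zeta\pm hw^k.$$

If in addition $t\notin E_j(H,p)$, these two inequalities yield

$$-\zeta/h\le w^k-v_H^k\le D_hH(t,p)+\zeta/h\le1/j+\zeta/h.$$

The remaining points of $Z$ form a set of measure at most $|E_j(H,p)|+R_N/j$, and there $|w^k-v_H^k|\le2|w|$. Since $\int\zeta/h\le4/j$ and there are only finitely many functions $v_H$, we conclude that

$$\alpha(p)\le\frac{d(|Z|+4)}{j}+2d\max_{H\in\mathcal F_j}\omega_N\big(|E_j(H,p)|+R_N/j\big).\tag{12}$$

Given $N$ and $\theta>0$, choose $\kappa>0$ with $2d\,\omega_N(2\kappa)\le\theta/2$. If $\|p\|\le N$ and $\alpha(p)>\theta$, then (12) shows that, for every large $j$, some $H\in\mathcal F_j$ has $|E_j(H,p)|>\kappa$.

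Now fix $b\in\mathcal B$, $p_0\in P$, and a bounded interval of values of $\lambda$. Choose $N$ with $\|p_0+b[\lambda]\|\le N$ on this interval. Let $\lambda_1,\dots,\lambda_m$ be distinct points of it with $\alpha(p_0+b[\lambda_n])>\theta$. For every large $j$ there are $H^1,\dots,H^m\in\mathcal F_j$ such that each of the $m$ sets $E_j(H^n,p_0+b[\lambda_n])$ has measure greater than $\kappa$.

For large $j$, we also have $\|p_0\|\le j$, and any $d+1$ of the $\lambda_n$ form a point of $\Lambda_j$. So for infinitely many $j$, by (10), the points lying in more than $d$ of these sets have measure at most $\binom m{d+1}/j$. Integrating the sum of the characteristic functions, we get

$$m\kappa\le d|Z|+\frac mj\binom m{d+1}.$$

Letting $j\to\infty$ gives $m\le d|Z|/\kappa$. Thus a bounded interval contains only finitely many $\lambda$ with $\alpha(p_0+b[\lambda])>\theta$. Together with Lemma 3.1, this proves (i).

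Let $\chi$ be the characteristic function of the Borel set $\{s\in E^d\mid p_0+\sum s_nb_n\in\mathcal E\}$. By (i), applied with $p_0+\sum s_nb_n$ in place of $p_0$,

$$\int_0^1\chi\big(s+(\lambda,\dots,\lambda^d)\big)\,d\lambda=0\qquad\text{for every }s.$$

Integration in $s$ and Fubini's theorem prove (ii). Finally, by (i), the image of Lebesgue measure on $[0,1]$ under $\lambda\mapsto b[\lambda]$ vanishes on every translate of $\mathcal E$. ∎

**Remark 6.1.** Under the main hypotheses of Theorem 8.2 of Ref. 1, take $Z=\emptyset$ and take for $\Omega$ the sublevel class $\Omega_0$ of that theorem. Put its first two groups of operators in $L'$ and the other two in $L''$. Condition (C) gives the measurability and, with $(Q_\rho)$, implies (K\*). The first part of Cesari's proof establishes (O). Since $P=\{0\}$ and $\mathcal E$ is empty, his conclusion follows. This special case is already contained in Refs. 2–3. We do not treat his alternate assumptions.

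**Remark 6.2.** The proof of (10) uses only $|p_0(t)|\le j$. Hence $b_1,\dots,b_d$ can be chosen continuous while $p_0$ ranges over all of $(L_\infty(Z))^d$: apply Lemma 4.2 in the latter space and Lemma 5.2 in the space of bounded continuous functions. We do not know whether the degree of the curve can be lowered when $d>1$.

**Remark 6.3.** Let $\mathcal J$ be a weakly sequentially continuous real function on the controls with values in a compact convex set $W$. It is proved in Ref. 9 that a residual set of linear perturbations of $\mathcal J$ has a bang-bang strict minimizer.

On a space $T=Z$ as in Section 2, this problem is of our type. Take $Lx=x$, $f=w$, $Mx$ the constant function $\mathcal J(x)$, $A(t)=[\min\mathcal J,\max\mathcal J]$, and $f_0=y/|T|$. Property (V) follows from weak compactness and continuity. A minimizer that is not bang-bang is the weak limit of controls at a fixed positive $L_1$ distance from it (Ref. 9, Proposition 2.7), and this forces $\alpha(p)>0$. So, on every translate of our curve, all minimizers are bang-bang except for countably many $\lambda$. Uniqueness is not asserted.

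## 7. Examples

In all examples $u$ is absent, $Z=T$, and $\Omega$ is the class of all admissible triples. Conditions (K\*), (β), (Cl) are then immediate from the data.

**Example 7.1.** Let $G$ be a bounded Lipschitz domain and $\Gamma=\partial G$. Let $W(t)\subset E^d$ be any measurable family of closed sets with a square integrable selection. Consider

$$I=\int_T\big(|w|^2+\varphi(t,Mx,w)\big)\,dt,$$

$$-\Delta x+x=f(t,x,w)\ \text{ in }G,\qquad\partial x/\partial n=f(t,x,w)\ \text{ on }\Gamma.$$

Here $Mx=(x,\nabla x)$ in $G$, and $Mx$ is the trace of $x$ on $\Gamma$. The Carathéodory functions $f,\varphi$ satisfy

$$|f|\le C(1+|w|),\qquad-C(1+|w|)\le\varphi(t,y,w)\le C(1+|y|^2+|w|),$$

and $f$ is nonincreasing in $x$.

Let $X=W_2^1(G)$ with its norm topology. For $z\in L_2(T)$, define $Lx=z$ to mean

$$\int_G(\nabla x\cdot\nabla\xi+x\xi)\,dt=\int_Tz\xi\,dt\qquad\text{for all }\xi\in X,$$

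and let $S$ be the set of these $x$. The operator $L^{-1}:L_2(T)\to X$ is compact. On $\Omega_c$ the functions $w$, and hence $Lx$, are bounded in $L_2$. This gives (O).

In Lemma 4.1, condition (a) follows from Schauder's theorem and the growth bounds, as does $\Omega\neq\emptyset$. The differences in (b) tend to zero in measure and are equiabsolutely integrable. If $x,x'$ are as in (c), the weak convergences hold in $L_2$, and

$$\|x-x'\|_X^2=\lim\int_T[f(t,x,w_k)-f(t,x',w_k)](x-x')\,dt\le0.$$

Thus Theorem 6.2 applies, with no convexity assumption on $W$, $f$, or $\varphi$.

**Example 7.2.** *Property (V) allows state constraints.* Let $G$ be bounded and smooth, $\Gamma$ empty, and $W$ a fixed compact set. Let $f(t,w)$ and $f_0(t,x,w)$ be bounded Carathéodory functions, and impose

$$-\Delta x=f(t,w)\ \text{ in }G,\qquad x=0\ \text{ on }\partial G,\qquad|x|\le1.$$

Assume that some control $w^0$ has a state with $\|x^0\|_\infty<1$. The solution operator is compact from $L_q$, $\nu<q<\infty$, into $C(\bar G)$, which gives (O).

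For sequences as in (V), the solutions $x_k'$ corresponding to $w_k'$ satisfy $x_k'-x_k\to0$ uniformly. Hence there are positive $s_k\to0$ with $\|(1-s_k)x_k'+s_kx^0\|_\infty<1$.

Define $w_k^*$ by replacing $w_k'$ with $w^0$ on a set of measure $s_k|G|$, whose characteristic function is close enough to the constant $s_k$ in the weak\* topology. Its state satisfies the constraint and is within $1/k$ of $(1-s_k)x_k'+s_kx^0$. Along a subsequence, this state and $x_k$ have the same uniform limit, so the difference of the costs tends to zero as in (6). Thus (V) holds, and Theorem 6.2 applies.

**Example 7.3.** *Countably many exceptions do occur.* Let $G$ be the union of the intervals $B_n=(2^{-n},2^{1-n})$, $n\ge1$, with $\Gamma$ empty, $W=\{-1,1\}$, and $P=L_\infty(G)$. On each $B_n$ let $x$ be the periodic solution of $\dot x+x=w$, and let $I=\int_Gx^2\,dt$.

Here $|x|\le1$, and weak\* convergence of controls implies pointwise convergence of states. Hence (O) and (V) hold. An optimal control must be optimal on each $B_n$ separately.

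Suppose that, on some $B_n$, the price is periodic, of class $C^2$, and satisfies $|\ddot p-p|<2$. The cost on that interval is

$$\int_{B_n}\big[(x-\bar x)^2-\bar x^2\big]\,dt,\qquad\bar x=(\dot p-p)/2.$$

The control which produces $\bar x$ is $(\ddot p-p)/2$, with values in $(-1,1)$. So $\bar x$ is a limit of admissible states but is not admissible, and there is no minimum.

Given any $b\in P$ and any bounded sequence $\lambda_n$, put $p_0=-\lambda_nb$ on $B_n$. Then no price $p_0+\lambda_nb$ admits a minimum. Thus the exceptional values in Theorem 6.2(i) may be dense in an interval. The same computation on a single interval shows that $P$ cannot be replaced by the space of periodic $C^2$ functions.

**Example 7.4.** *Property (V) cannot be omitted.* The phenomenon is akin to that of Ref. 12. Let $G=(0,2)$ and $\Gamma$ be empty. Let $B_0=(1,2)$, and let $B_n$, $n\ge1$, be as above. Let $\tau_n$ map $B_n$ affinely onto $(0,1)$, and put

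$$r_{n,m}=\operatorname{sign}\sin(2^m\pi\tau_n),\qquad m\ge1.$$

For a nonempty finite sequence $\sigma=(\sigma_1<\dots<\sigma_k)$ of positive integers, put $\hat\sigma=\sum_n2^{\sigma_n}$. Define $w_\sigma=r_{n,\sigma_n}$ on $B_n$ for $1\le n\le k$, and $w_\sigma=r_{n,\hat\sigma}$ on all other $B_n$, including $B_0$.

Let $X=L_2(G)$ with its weak topology, and let $S$ be the closure of $\{w_\sigma\}$. Take $Lx=x$, $Mx=0$, $f=w$, $f_0=0$, and $W=\{-1,1\}$. The standing hypotheses hold. A weak limit of the $w_\sigma$ with values $\pm1$ is a strong limit, and distinct $w_\sigma$ are orthogonal on $B_0$. So the $w_\sigma$ are the only admissible controls.

Let $C\subset P$ be compact, with $\|q\|\le1/64$ for $q\in C$. Put

$$\delta(m)=\sup_{q\in C}\ \sum_{n\ge0}\ \sup_{m'\ge m}\Big|\int_{B_n}q\,r_{n,m'}\,dt\Big|.$$

Then $\delta(1)\le1/32$, and $\delta(m)\to0$ by dominated convergence and compactness. Put $m_0=1$, and choose odd integers $m_1<m_2<\cdots$ so that $\delta(m_k)\le4^{-k-1}/8$ for all $k\ge0$. Define

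$$p_0=0\ \text{ on }B_0,\qquad p_0=-(\pi/2)\,2^{-n}\sin(2^{m_n}\pi\tau_n)\ \text{ on }B_n,\quad n\ge1.$$

This function is uniformly continuous, so it belongs to $P$. For $n\ge1$, the integral $\int_{B_n}p_0r_{n,m}$ equals $-4^{-n}$ if $m=m_n$, and $0$ otherwise.

Given $\sigma$, let $k\ge0$ be the length of its common initial segment with $(m_1,m_2,\dots)$, and let $\sigma'=(m_1,\dots,m_{k+1})$. Since $\hat\sigma$ is even,

$$\int p_0(w_{\sigma'}-w_\sigma)\,dt\le-4^{-k-1}+\sum_{n>k+1}4^{-n}=-\tfrac23\,4^{-k-1}.$$

The two controls agree on $B_1,\dots,B_k$ and use only indices $m\ge m_k$ elsewhere. Hence, for $q\in C$,

$$\Big|\int q\,(w_{\sigma'}-w_\sigma)\,dt\Big|\le2\delta(m_k)\le\tfrac14\,4^{-k-1}.$$

Every control can therefore be improved, and no price in $p_0+C$ admits a minimum.

Thus every compact set of small diameter has a translate on which existence fails. This applies to a short arc of any curve $b[\lambda]$. It also applies to a small piece, of positive measure, of the support of any compactly supported probability measure. So all conclusions of Theorem 6.2 fail here, although Theorem 6.1 applies.
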